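\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1 (Informal)}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathcal H}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\plcr}{p_{\mathrm{lcr}}}
\newcommand{\pdlcr}{p_{\mathrm{dlcr}}}

\title{A Short Proof of Entropy Reduction by Confidence-Based Remasking in Diffusion Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models (DLMs) are often decoded by sampling many tokens and keeping the most confident ones.
\citet{zhang2026} proved that, for independent positions and an exact model, neither low-confidence remasking nor its dynamic variant can raise entropy above that of the data.
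The existing arguments work out the distribution of a decoded token and then apply majorization.
We give a simpler proof that needs neither step.
Both strategies keep a set of tokens of minimum total cost, for a suitable logarithmic cost.
An independent data sample therefore costs at least as much, on average, on the same positions.
Summing over the steps bounds the cross-entropy, and Gibbs' inequality finishes the proof.
The argument covers every block length, threshold, number of tokens per step, and tie-breaking rule.
\end{abstract}

\section{Introduction}

Diffusion language models (DLMs) write text by filling in masked positions over several steps~\citep{austin2021,nie2025}.
A widely used decoder proposes a token at each masked position and keeps the proposals to which the model gives the highest probability~\citep{chang2022}.
\citet{zhang2026} traced the low entropy of DLM text to this selection.
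Their Theorem~1 treats independent positions and an optimally trained model, and states that two such strategies produce entropy at most that of the data.

However, the distribution that these strategies generate is awkward to describe.
Positions compete with one another and are decoded at random times, so the output tokens can be dependent even when the data tokens are not.
Earlier proofs spend most of their effort on finding how this competition reweights a given position.

In this work, we examine one step at a time and never compute the distribution of a decoded token.
All we need to know about a step is that it solves a minimization problem.
We make two contributions:

\begin{itemize}[leftmargin=*]
\item We prove the theorem of \citet{zhang2026} in full, for both strategies, with Gibbs' inequality as the only outside fact. The idea is in \S\ref{sec:analysis}, and the complete proof is in Appendix~\ref{app:proof}.
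\item We note that the entropy lost is at least the Kullback--Leibler divergence from the data, and we show by a small example that independence cannot be dropped (\S\ref{sec:analysis}).
\end{itemize}

\section{Related work}

\paragraph{Entropy under confidence-based decoding.}
The original proof \citep[Appendix~C.1]{zhang2026} takes a target of one token per step.
It expands the entropy by the chain rule and conditions each token on all other tokens and all decoding times.
The conditional law is computed in two cases and shown to majorize the data marginal.
The proof ends by using closure of this relation under mixtures and the Schur concavity of entropy.

The closest later result is due to \citet{han2026}, for low-confidence remasking with a fixed number of tokens per step.
By averaging over the decoding process of the other positions, Han writes each output marginal as the data marginal times a nondecreasing function of token probability, and then uses majorization and Schur concavity.
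\citet{che2026} obtain a related tilt of the odds at one position, assuming that its proposal law and acceptance probabilities do not depend on what is decoded elsewhere.
\citet{jeon2026} quantify the suppression of less likely tokens for identically distributed positions.
Other works interpret confidence ranking as an implicit temperature~\citep{hayakawa2026}, or bound the entropy when every decoded position has a highly probable top token~\citep{fang2026}.

\paragraph{Origins of the ingredients.}
The fact that an option selected for its good estimate looks better, on average, than it really is, is the optimizer's curse of \citet{smith2006}.
Selecting with one sample and evaluating with an independent one is also standard; see \citet{hasselt2013}.
Our one-step inequality is an instance of these ideas.
Two further ingredients come from the experiments of \citet[\S5.2]{zhang2026}, though not from their proof.
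They bound entropy by a measured cross-entropy through Gibbs' inequality, and they remove the decoder's bias by resampling the selected positions.
What we add is the minimum-cost description of the two strategies, which joins these ingredients into a proof.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Confidence-based remasking strategies}
\label{sec:strategies}

Let $\mathcal V$ be a finite vocabulary and $[L]=\{1,\dots,L\}$.
Superscripts index positions, and subscripts index steps.
The decoder starts from $L$ masked positions, split into consecutive blocks of length $B$, and produces $X\in\mathcal V^L$.
It has a target of $k\ge1$ tokens per step; with $N$ steps per block, $k=B/N$.

At step $t$, let $M_t$ be the set of masked positions in the first unfinished block, and let $k_t=\min(k,|M_t|)$.
Independently for each $i\in M_t$, the decoder draws a fresh \emph{proposal} $Y_t^i$ from the model's prediction at $i$.
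The predicted probability of the proposal is its \emph{confidence}.
The decoder then picks $S_t\subseteq M_t$, sets $X^i=Y_t^i$ for $i\in S_t$, and discards the other proposals.
The two strategies are:
\begin{itemize}[leftmargin=*]
\item \textbf{Low-confidence remasking}~\citep{chang2022,nie2025}: $S_t$ consists of the $k_t$ positions with the most confident proposals.
\item \textbf{Dynamic low-confidence remasking}~\citep{wu2025,cheng2025}: $S_t$ consists of all positions whose confidence exceeds a threshold $\tau\in[0,1]$. If there are fewer than $k_t$, the most confident remaining positions are added until there are $k_t$.
\end{itemize}
We write $\plcr$ and $\pdlcr$ for the resulting laws of $X$.
Ties may be broken in any way, using the past, the current proposals, or extra randomness.
Decoding ends within $L$ steps, and we put $M_t=S_t=\emptyset$ and $k_t=0$ afterwards.
Thus $S_1,\dots,S_L$ are always disjoint, with union $[L]$.

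\subsection{Entropy and cross-entropy}

For distributions $p$ and $r$ on $\mathcal V^L$, the entropy and cross-entropy per token are
\begin{equation}
\Ent(p)=-\frac1L\,\E_{x\sim p}\log p(x),
\qquad
\Ent(p,r)=-\frac1L\,\E_{x\sim p}\log r(x).
\end{equation}
\emph{Gibbs' inequality} states that $\Ent(p)\le\Ent(p,r)$.
It follows from $\log u\le u-1$, which gives $\E_{x\sim p}\log\frac{r(x)}{p(x)}\le\sum_x r(x)-1=0$.
We leave the prompt out of the notation: the theorem applies to each fixed prompt, and its conclusion can then be averaged over prompts.

\section{Analyses of confidence-based strategies}
\label{sec:analysis}

\paragraph{Decoding as cost minimization.}
Give a proposal of confidence $a$ the cost $\log(\tau/a)$.
The dynamic strategy takes every proposal of negative cost and fills any remaining quota as cheaply as possible.
In other words, it keeps a cheapest set of at least $k_t$ proposals.
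Low-confidence remasking does the same with $\tau=1$.

Now replace the proposals by an independent data sample, but keep the chosen positions.
The expected minimum cost is unchanged, while the chosen set need no longer attain the minimum.
So its expected cost cannot fall.
Every position is chosen exactly once during the run, so the $\log\tau$ terms add up to a constant, and a comparison of log-likelihoods remains.

\begin{informal}
For independent positions and an exact model, the output distribution $p$ of either strategy satisfies
\[
\Ent(p)\le\Ent(p,\pdata)\le\Ent(\pdata).
\]
\end{informal}

Appendix~\ref{app:proof} gives the precise statement and its proof.
The outer inequality is the theorem of \citet{zhang2026}.

\paragraph{Bias and entropy reduction.}
Since $\Ent(p,\pdata)-\Ent(p)=\frac1L\mathrm{KL}(p\,\|\,\pdata)$, the second inequality can be written as
\begin{equation}
\Ent(\pdata)-\Ent(p)\ \ge\ \frac1L\,\mathrm{KL}(p\,\|\,\pdata).
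\end{equation}
Hence the entropy drops strictly whenever $p\ne\pdata$.

\paragraph{Role of independence.}
With dependent positions, a confident token can lead to an uncertain continuation.
Appendix~\ref{app:example} gives four positions on which both strategies strictly increase entropy, although the model is exact.

\section{Conclusion and discussion}

Entropy reduction follows from one property of confidence-based remasking: each step keeps a set of minimum cost.
The proof needs no formula for the law of an output token, no conditioning on decoding times, and no majorization or Schur concavity.
Steps that decode one token and steps that decode several are covered by the same identity.
The quantity it controls is the cross-entropy that \citet{zhang2026} measure, since sequential decoding with an exact model samples from $\pdata$.

\section{Limitation and future work}

The arguments of \citet{zhang2026} and \citet{han2026} also yield majorization at individual positions.
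That information is not part of the entropy theorem, and we do not derive it.
Like them, we assume independent positions and an exact model.
It would be useful to know which forms of dependence still allow entropy reduction.

\appendix

\section{Details of the analyses}

\subsection{Proof of the entropy bound}
\label{app:proof}

We use the decoder and notation of \S\ref{sec:prelim}.

\begin{theorem}
\label{thm:main}
Let $\pdata(x)=\prod_{i=1}^L q^i(x^i)$, and suppose that the model predicts $q^i$ at each masked position $i$, whatever its input.
Then, for all $B$, $k$ and $\tau$, and for both $p=\plcr$ and $p=\pdlcr$,
\begin{equation}
\Ent(p)\le\Ent(p,\pdata)\le\Ent(\pdata).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat the dynamic strategy with $\tau>0$: low-confidence remasking is the case $\tau=1$, and $\tau=0$ acts like any small enough positive threshold.
By the hypotheses, we may draw the proposals of step $t$ as a whole sequence $Y_t\sim\pdata$, independent of the past, and ignore its entries outside $M_t$.
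For $x$ in the support of $\pdata$ and $S\subseteq[L]$, put
\[
C(x,S)=\sum_{i\in S}\log\frac{\tau}{q^i(x^i)},
\qquad
\mathcal A_t=\{S\subseteq M_t:\ |S|\ge k_t\}.
\]
To choose at least $k_t$ numbers from a list with the smallest sum, one takes all the negative ones and, if these are too few, adds the smallest remaining ones until there are $k_t$.
For the numbers $\log(\tau/q^i(Y_t^i))$, $i\in M_t$, this is exactly the rule defining $S_t$.
So $S_t$ minimizes $C(Y_t,\cdot)$ over $\mathcal A_t$.

Let $Z\sim\pdata$ be independent of the entire run. Then
\begin{equation}
\label{eq:key}
\E\,C(X,S_t)
=\E\min_{S\in\mathcal A_t}C(Y_t,S)
=\E\min_{S\in\mathcal A_t}C(Z,S)
\le\E\,C(Z,S_t).
\end{equation}
The first equality holds because $X$ agrees with $Y_t$ on the minimizer $S_t$.
The second holds because $Y_t$ and $Z$ have the same law and each is independent of $\mathcal A_t$, which is determined by the earlier steps.
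The inequality holds because $S_t\in\mathcal A_t$.

Sum \eqref{eq:key} over $t=1,\dots,L$. Each position lies in exactly one $S_t$, so
\[
L\log\tau-\E\log\pdata(X)\ \le\ L\log\tau-\E\log\pdata(Z).
\]
This says that $\Ent(p,\pdata)\le\Ent(\pdata)$, and Gibbs' inequality gives $\Ent(p)\le\Ent(p,\pdata)$.
\end{proof}

\textbf{Remark.}
The proof asks only that $S_t$ be some minimizer, so ties need no separate treatment.
A proposal of confidence exactly $\tau$ has cost zero, so the proof also covers the dynamic strategy with the test ``at least $\tau$'' in place of ``exceeds $\tau$''.

\subsection{An entropy increase for dependent positions}
\label{app:example}

Take $\mathcal V=\{0,1,2\}$, $L=B=4$ and $k=1$, and break ties in favor of the leftmost position.
Let $\pdata$ give mass $1/4$ to $0000$ and spread mass $3/4$ uniformly over $\{1,2\}^4$.
Let the model return the exact conditional marginals.
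The choice between the two parts of the support has entropy less than $\log2$, so
\[
4\,\Ent(\pdata)<\log2+\tfrac34\log16=\log16.
\]

At the first step, a proposed $0$ has confidence $1/4$, while a proposed $1$ or $2$ has confidence $3/8$.
As in the toy models of \citet{jeon2026}, low-confidence remasking keeps the less likely token only if every position proposes it.
This happens with probability $1/256$, and the output is then $0000$.
Otherwise the first decoded token is uniform on $\{1,2\}$.
All later proposals are then uniform on $\{1,2\}$ with confidence $1/2$, so the output is uniform on $\{1,2\}^4$.
Every output therefore has probability below $1/16$, and
\[
4\,\Ent(\plcr)>\log16>4\,\Ent(\pdata).
\]
For $\tau>1/2$ the dynamic strategy has the same output distribution, so it increases entropy as well.

\end{document}
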